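# Cube-Root Regret Is Optimal When Both Players Pay in Regularized Online RLHF with Generalized Bilinear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2026) study online RLHF with preferences given by a rank-$2r$ skew-symmetric matrix over $d$-dimensional features. They obtain polylogarithmic regret for every strongly convex regularizer, but charge only one of the two players. We determine what is achievable when both are charged. For the $\chi^2$ regularizer with coefficient $\eta^{-1}$ and two responses per prompt, every learner suffers regret $\Omega((\eta d^2r^2T)^{1/3})$ under i.i.d. prompts and $\Omega((\eta d^{3-\varepsilon}rT)^{1/3})$ under adaptive prompts. Conversely, for every $\beta^{-1}$-strongly convex regularizer and $K$ responses, we attain $\tilde O((\eta\beta Kd^3rT)^{1/3})$ in both protocols, with no coverage assumption. The exponent of $T$ is therefore $1/3$ in both protocols, and under adaptive prompts the exponents of $d$ and $r$ are also exact. The lower bound hides nearly $d$ spikes in a rank-two matrix using recursively nested induced matchings. The upper bound rests on a fourth-moment guarantee for online low-rank regression.

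## 1 Introduction

**Fast Rates for Regularized Preference Games.** Nash learning seeks the equilibrium of a regularized game between two policies whose responses are compared by a noisy annotator. Logarithmic regret was first proved for KL regularization (Wu et al., 2025). Working in the Generalized Bilinear Preference Model (GBPM), Lee et al. (2026) attribute such rates to strong convexity alone. Under a coverage condition with constant $C_{\min}\le 1/d$, they state regret $\tilde O(\eta d^4C_{\min}^{-1})$ for Greedy Sampling and $\tilde O(C_{\min}^{-2}\sqrt{\eta rT})$ for Explore-Then-Commit.

**The Free Opponent.** These bounds concern the *max-regret*, which ignores the second policy. In Greedy Sampling that policy explores forever. If users see both responses, the appropriate measure is the *average regret*, which Lee et al. define in an appendix and which charges both policies. Of their two guarantees, only the one for Explore-Then-Commit carries over.

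They also show that the eluder dimension of the GBPM is of order $d^2$ even at rank two. It is thus unclear how much low rank helps once exploration has a price. We ask:

> *When both players pay, how fast can regret be under a generic strongly convex regularizer, and how much does low rank help?*

**Contributions.**

- **Hidden Induced Matchings.** We construct a nearly complete bipartite graph with a random, nearly perfect induced matching. Observing every edge at a small constant signal-to-noise ratio reveals little about whether any given edge is in the matching (**Section 3**).
- **Lower Bounds.** For $\chi^2$, the average regret is $\Omega((\eta d^2r^2T)^{1/3})$ in the protocol of Lee et al., even with $C_{\min}\ge 1/(2d)$. It is $\Omega((\eta d^{3-\varepsilon}rT)^{1/3})$ if each prompt is withdrawn after a fixed number of labels. With adaptive prompts, the construction also forces KL-regularized *max*-regret $\eta d^{2-\varepsilon}$ at rank four (**Section 4**).
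- **A Matching Upper Bound.** A self-play algorithm attains $\tilde O((\eta\beta Kd^3rT)^{1/3})$ for every strongly convex regularizer (**Section 5**).

Under i.i.d. prompts, our bounds match up to logarithms when $r\asymp d$. For smaller ranks they differ by a factor $(d/r)^{1/3}$, which we do not close.

## 2 Problem Setting

### 2.1 Generalized Bilinear Preference Model

Each prompt $x$ has $K$ responses with known features $\phi(x,a)\in\mathbb R^d$ of norm at most one. Preferences follow
$$P^*(a\succ a'\mid x)=\mu\big(\phi(x,a)^\top\Theta_\star\phi(x,a')\big).$$
The unknown $\Theta_\star$ is skew-symmetric, with rank at most $2r\le d$ and nuclear norm at most $S$, where $S\ge1$. Its singular values come in pairs, so all logits lie in $I=[-S/2,S/2]$.

The known link satisfies $\mu(z)+\mu(-z)=1$ and $\kappa\le\dot\mu\le L_\mu$ on $I$. We may assume $\kappa\le 1$. The notation $\tilde O$ hides logarithms and polynomial factors in $S$ and $L_\mu/\kappa$.

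### 2.2 Regularized Game

Let $\psi$ be continuous on the simplex and $\beta^{-1}$-strongly convex in $\ell_1$. Put $A_x(a,a')=P^*(a\succ a'\mid x)-\frac12$. The dual gap of a distribution $\pi$ at $x$ is
$$\mathrm{DGap}(\pi\mid x)=\max_{\pi'}\Big\{\langle\pi',A_x\pi\rangle-\eta^{-1}\psi(\pi')+\eta^{-1}\psi(\pi)\Big\}\ \ge 0 .$$

### 2.3 Interaction Protocol and Regrets

In round $t$, the learner sees $x_t$, chooses $\pi_t^1$ and $\pi_t^2$, and samples $a_t^1\sim\pi^1_t$ and $a_t^2\sim\pi_t^2$ independently. It then observes $y_t\sim\mathrm{Ber}(P^*(a_t^1\succ a_t^2\mid x_t))$. Prompts are either *i.i.d.*, as in Lee et al., or *adaptive*, meaning that $x_t$ may depend on earlier rounds. The max-regret and the average regret are
$$\mathrm{MBR}(T)=\mathbb E\sum_{t\le T}\mathrm{DGap}(\pi_t^1\mid x_t),\qquad \mathrm{ABR}(T)=\mathbb E\sum_{t\le T}\sum_{i=1,2}\mathrm{DGap}(\pi_t^i\mid x_t).$$
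For i.i.d. prompts, these are the expectations of their Max- and Average-Best-Response regrets.

## 3 A Hidden Induced Matching

A matching $M$ in a bipartite graph with edge set $E$ is *induced* if $E\cap(U\times V)=M$, where $U$ and $V$ are its left and right endpoints. On $E$, the indicator of $M$ then agrees with the rank-one matrix $\mathbf 1_U\mathbf 1_V^\top$. We need a random induced matching whose independent copies rarely overlap.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are integers $B,s$ with $B^{1-\varepsilon}\le s\le B/2$ such that the following holds for all $h\ge0$. There is a bipartite graph $G_h$ with $B^h$ vertices per side and $(2s^2)^h$ edges. It has a random induced matching $M$ of size $s^h$ that contains each edge with probability $(2s)^{-h}$. If $M'$ is an independent copy, then for every edge $e$ and every $0\le a\le 1/(2s)$,*
$$\mathbb E\big[(1+a)^{|M\cap M'|}\ \big|\ e\in M\cap M'\big]\le\exp(3sa).$$

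The right-hand side does not depend on $h$, which gives the following.

**Corollary 3.2.** *Given $M$, let each edge $f$ emit an independent observation, with law $P'_f$ if $f\in M$ and $P_f$ otherwise. Suppose $\chi^2(P'_f\|P_f)\le 1/(400s)$ for all $f$. Then, for every $e$, conditioning on $e\in M$ changes the joint law of the observations by at most $1/10$ in total variation.*

*Proof.* Let $P=\bigotimes_fP_f$, and let $P^e$ be the joint law given $e\in M$. Expanding the square of the likelihood ratio,
$$1+\chi^2(P^e\|P)=\mathbb E\Big[\prod_{f\in M\cap M'}\big(1+\chi^2(P'_f\|P_f)\big)\ \Big|\ e\in M\cap M'\Big]\le \exp(3/400)\le1.01 .$$
Hence $\mathrm{TV}(P^e,P)\le1/20$. Since $M$ has fixed size and uniform marginals, the unconditional law is the average of the $P^e$. It is therefore also within $1/20$ of $P$. ∎

### 3.1 Proof of Theorem 3.1

**The Base Graph.** This step is the sphere construction of dense Ruzsa–Szemerédi graphs, after Behrend (1946) and Alon, Moitra and Sudakov (2012).

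Take $[q]^q$ as the vertex set on each side, so $B=q^q$. Squared distances take at most $q^3$ values, so some value $D$ is attained by at least $B^2/q^3$ pairs $(x,y)$. Make these pairs the edges and classify them by $x+y$. There are at most $2^qB$ classes.

Each class is an induced matching. Indeed, let $(x,y)\ne(x',y')$ lie in one class. Then $x-y'$ is the midpoint of the distinct vectors $x-y$ and $x'-y'$, both of squared norm $D$. Thus $\|x-y'\|^2<D$, and $(x,y')$ is not an edge.

Set $s=\lfloor B/(2^{q+1}q^3)\rfloor$, which is at least $B^{1-\varepsilon}$ for large $q$. Cut each class into pieces of size $s$ and discard the remainders. At least $2^qBs$ edges survive, so there are at least $2s$ pieces. Let $G$ be the union of $2s$ of them. Each piece is an induced matching of $G$.

**The Recursion.** Let $G_0$ and $M_0$ be a single edge. In $G_{h+1}$, join $(x,x')$ to $(y,y')$ when $(x,y)\in G$ and $(x',y')\in G_h$. Each edge of $G$ thus carries a copy of $G_h$. To draw $M_{h+1}$, choose one of the $2s$ pieces uniformly, and place an independent copy of $M_h$ on each of its $s$ edges. The sizes and marginals follow by induction.

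To see that $M_{h+1}$ is induced, take adjacent vertices $(x,x')$ and $(y,y')$ that it covers. The chosen piece is induced, so it contains $(x,y)$. Then $x'$ and $y'$ are adjacent and covered by the same copy of $M_h$. By induction, they are matched.

**The Overlap.** Write $1+a_h=\mathbb E(1+a)^{|M_h\cap M_h'|}$, so $a_0=a$. Different pieces share no edge. Hence, as long as $sa_h\le1/2$,
$$a_{h+1}=\frac{(1+a_h)^s-1}{2s}\le\frac{\frac43sa_h}{2s}=\frac23a_h .$$
It follows that $\sum_ha_h\le3a$.

Conditioning on $e\in M_{h+1}$ fixes the piece and conditions the one copy containing $e$. The other $s-1$ copies are unaffected. The conditional expectation in the theorem therefore equals $(1+a)\prod_{j<h}(1+a_j)^{s-1}\le\exp(3sa)$. ∎

### 3.2 Discussions

The eluder-dimension lower bound of Lee et al. places one spike among $d^2$ coordinates. A single spike affects few prompts, so missing it is cheap. The base graph allows nearly $d$ spikes at the same rank, but it has few pieces, and summing the observations over each piece would expose the right one. The recursion gives $M$ entropy proportional to its size, which prevents this.

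## 4 From Hidden Matchings to Regret Lower Bounds

In this section $\mu$ is the logistic link, so $\frac15\le\dot\mu=\mu(1-\mu)\le\frac14$ on $[-\frac12,\frac12]$.

### 4.1 Average Regret: $\Omega((\eta d^{3-\varepsilon}rT)^{1/3})$

Take $K=2$ and identify a policy with the probability $p$ of response 1. Let $\psi(p)=(2p-1)^2$, the $\chi^2$-divergence from the uniform policy. It has $\beta=1/2$.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $d\ge4$, $1\le r\le d/2$, $\eta\ge160$ and $T\ge C_\varepsilon\eta^2d^6r^3$. For every learner:*

*(a) Some instance with i.i.d. prompts has $\mathrm{ABR}(T)\ge c_0(\eta d^2r^2T)^{1/3}$, where $c_0>0$ is absolute.*

*(b) Some instance with adaptive prompts has $\mathrm{ABR}(T)\ge c_\varepsilon(\eta d^{3-\varepsilon}rT)^{1/3}$.*

Both parts use one reduction, which we describe first.

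**Patterns.** A *pattern* consists of a set $E\subset[n]^2$ of $m$ edges, with $2n+2\le d$, and random rectangles $U_j\times V_j$ for $1\le j\le r'$, where $r'\le r$. Let $k_e$ count the rectangles containing $e$. Call $e$ *hot* if $k_e\ge1$ and *cold* otherwise. We require that all edges are hot with the same probability $\rho\le1/10$.

For a constant $c\in(0,1]$, set
$$\Delta=\Big(\frac{32m}{\rho\eta T}\Big)^{1/3},\qquad N=\lfloor c/\Delta^2\rfloor .$$
Both patterns below have $m/\rho\le10d^3$. The condition on $T$ thus ensures $\Delta\le\sqrt c/(\eta dr)$.

**The Instance.** Define $\zeta,\theta>0$ by
$$\mu(-\zeta)=\tfrac12-\tfrac4\eta-\Delta,\qquad \mu(\theta-\zeta)=\tfrac12-\tfrac4\eta+\Delta .$$
Then $\zeta\le20/\eta+5\Delta$ and $\theta\le10\Delta$. Fix orthonormal vectors $\mathbf a_0,\dots,\mathbf a_n,\mathbf b_0,\dots,\mathbf b_n$. Edge $e=(i,i')$ is a prompt with
$$\phi(e,1)=(\mathbf a_0+\mathbf a_i)/\sqrt2,\qquad\phi(e,2)=(\mathbf b_0+\mathbf b_{i'})/\sqrt2 .$$

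Let $\mathbf u_j=\sqrt{2\theta}\sum_{i\in U_j}\mathbf a_i$ and $\mathbf v_j=\sqrt{2\theta}\sum_{i\in V_j}\mathbf b_i$. Add $\sqrt{2\zeta}\,\mathbf b_0$ to $\mathbf u_1$ and $\sqrt{2\zeta}\,\mathbf a_0$ to $\mathbf v_1$. With $\Theta_\star=\sum_j(\mathbf u_j\mathbf v_j^\top-\mathbf v_j\mathbf u_j^\top)$,
$$\phi(e,1)^\top\Theta_\star\phi(e,2)=\theta k_e-\zeta .$$
The rank is at most $2r$. The nuclear norm is at most $\sum_j(\|\mathbf u_j\|^2+\|\mathbf v_j\|^2)\le2\theta dr+4\zeta\le1$.

**The Prompts.** With probability $1/2$, the prompt is a uniform edge. Otherwise it is *blank*: both responses carry the same uniformly chosen standard basis vector. Blank prompts return fair coins, and they make the coverage assumption of Lee et al. hold with $C_{\min}\ge1/(2d)$.

A *label* on $e$ is a round with prompt $e$ and $a_t^1\ne a_t^2$. In part (b) only, an edge with $N$ labels is replaced by a blank prompt whenever it is drawn again. In both parts, let $R_e$ be the event that $e$ receives at least $N$ labels.

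**Lemma 4.2.** *Suppose $\mathbb P(R_e\mid e\text{ hot})\le\mathbb P(R_e)+\frac14$ for all $e$. Then $\mathrm{ABR}(T)\ge\frac c{13}(\eta m^2\rho T)^{1/3}$ on average over the pattern.*

*Proof.* Let $z=A_e(1,2)+4/\eta$ and $F(p)=zp-4p^2/\eta$. A direct calculation gives $\mathrm{DGap}(p\mid e)=\max_{[0,1]}F-F(p)$. Policies $p^1,p^2$ produce a label with probability $\iota=p^1+p^2-2p^1p^2$.

If $e$ is cold, then $z=-\Delta$. The two gaps sum to at least $\Delta(p^1+p^2)\ge\Delta\iota$.

If $e$ is hot, then $\Delta\le z\le\theta r/4$. The gap is $\frac4\eta(p-p^\star)^2$ with $p^\star=\eta z/8\in[\eta\Delta/8,\,1/4]$. We claim that
$$\mathrm{DGap}(p^1\mid e)\ge\eta\Delta^2/16-\Delta\iota .$$
For $p^1\le1/2$, we have $\iota\ge p^1$, and the gap is at least $\frac4\eta(\eta\Delta/8-p^1)_+^2\ge\eta\Delta^2/16-\Delta p^1$. For $p^1>1/2$, we have $p^1-p^\star\ge1/4\ge\eta\Delta/8$.

Count only the rounds in which $e$ is shown while it has fewer than $N$ labels. Given $\Theta_\star$, their expected number is at least $\frac T{2m}\mathbb P(R_e^c\mid\Theta_\star)$. The expected sum of $\iota$ over them lies between $N\,\mathbb P(R_e\mid\Theta_\star)$ and $N$. The regret on $e$ is therefore at least
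$$\Delta N\,\mathbb P(R_e,\ e\text{ cold})+\frac{\eta\Delta^2T}{32m}\,\mathbb P(R_e^c,\ e\text{ hot})-\rho\Delta N .$$
Since $\eta\Delta^2T/(32m)=1/(\rho\Delta)\ge\Delta N/\rho$, this is at least
$$\Delta N\big[\mathbb P(R_e)+\mathbb P(R_e^c\mid e\text{ hot})-2\rho\big]\ge\frac{\Delta N}2\ge\frac c{4\Delta}.$$
Sum over the $m$ edges. ∎

**Proof of Theorem 4.1.** Generate in advance, for each edge, a *tape* of independent $\mathrm{Ber}(\mu(\theta k_e-\zeta))$ outcomes. Each label reads the next entry, complemented if the responses are swapped. All other feedback is a fair coin. The interaction is then a function of the tapes and of randomness independent of the pattern.

Raising $k_e$ by one moves the mean of an entry by at most $2.5\Delta$. The $\chi^2$-divergence between the two laws of the first $N$ entries is thus at most
$$(1+32\Delta^2)^N-1\le\exp(32c)-1.\tag{1}$$

*Part (a).* Take $n=\lfloor d/2\rfloor-1$, $r'=\min\{r,n\}$ and $E=[n]\times[r']$. Let $V_j=\{j\}$, and put each $i$ in each $U_j$ independently with probability $\rho=1/10$. Set $c=1/160$.

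Edges are hot independently, and $R_e$ depends on the tape of $e$ only through its first $N$ entries. By (1), conditioning on $e$ being hot changes $\mathbb P(R_e)$ by at most $\frac12\sqrt{\exp(1/5)-1}\le\frac14$. Lemma 4.2 applies with $m\gtrsim dr$.

*Part (b).* By part (a), we may assume that $d$ is large in terms of $\varepsilon$. Apply Theorem 3.1 with $\varepsilon/4$, and take the largest $h$ with $2B^h+2\le d$. Then $s^h\gtrsim_\varepsilon d^{1-\varepsilon/4}$.

Let $E$ be the edge set of $G_h$. Let the rectangles be spanned by independent copies $M^1,\dots,M^{r'}$ of $M$, where $r'=\min\{r,\lfloor(2s)^h/10\rfloor\}$. Since the matchings are induced, $k_e=\#\{j:e\in M^j\}$. Moreover $\frac12r'(2s)^{-h}\le\rho\le\frac1{10}$, so
$$m^2\rho\ge\tfrac12r's^{3h}\gtrsim_\varepsilon rd^{3-\varepsilon}.$$

Choose $c$ with $\exp(32c)-1=1/(400s)$. Because edges are withdrawn, only the first $N$ entries of *every* tape are read. By (1), Corollary 3.2 applies to each $M^j$ conditionally on the other matchings.

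Split the event that $e$ is hot according to the first $j$ with $e\in M^j$. Let $D_j$ be the event that no earlier matching contains $e$, so $\mathbb P(D_j)\ge1-\rho$. Then
$$\mathbb P(R_e\mid e\in M^j,\ D_j)\le\mathbb P(R_e\mid D_j)+\tfrac1{10}\le\mathbb P(R_e)+\rho+\tfrac1{10}.$$
Averaging over $j$ verifies the hypothesis of Lemma 4.2. ∎

**Discussions.** With two responses, the best response does not depend on the opponent. Part (a) therefore also holds for the weaker Average-Nash regret of Lee et al. The adversary in part (b) uses neither $\Theta_\star$ nor the feedback. It only enforces a labeling budget per prompt.

### 4.2 Max-Regret: $\Omega(\eta Kd^{1-\varepsilon}r)$

The same matchings limit the benefit of low rank even when the second player explores for free.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$ and let $d$ be large enough. Let $\psi$ be the KL divergence from the uniform policy. Suppose $r\ge2$, $11\le K\le d^{1-\varepsilon}/r$, $\eta\ge400\,dr\log K$ and $T\ge\eta^2d^2$. For every learner, some instance with adaptive prompts has $\mathrm{MBR}(T)\ge\eta Kd^{1-\varepsilon}r$.*

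*Proof.* Apply Theorem 3.1 with $\varepsilon/3$, choose $h$ and $c$ as in part (b), and use $r-1$ matchings. Set $\Delta=10\log K/\eta$, $N=\lfloor c/\Delta^2\rfloor$, $\mu(\zeta)=\frac12+\Delta$ and $\theta=2\zeta$.

Build $\Theta_\star$ as before, but put the offset in a separate pair $\mathbf u_0=\sqrt{2\zeta}\,\mathbf b_0$, $\mathbf v_0=\sqrt{2\zeta}\,\mathbf a_0$. Its nuclear norm is at most $20\Delta dr+20\Delta\le1$.

Split the edges at each left vertex into groups of $K-1$. This discards at most $KB^h\le m/2$ edges. Each round shows a uniform group. A group at vertex $i$ offers a *base* response $(\mathbf a_0+\mathbf a_i)/\sqrt2$ and a response $(\mathbf b_0+\mathbf b_{i'})/\sqrt2$ for each of its edges $(i,i')$. Edge responses tie with each other. After $N$ comparisons with the base, an edge is withdrawn and its feature becomes $\mathbf b_0/\sqrt2$.

Let $Y_e$ be the event that exactly one matching meets the group of $e$, and does so at $e$. A matching has at most one edge per group. These events are thus disjoint within a group, and they all have the same probability. Since $Kr(2s)^{-h}\le\frac1{20}$, this probability is at least $0.95(r-1)(2s)^{-h}$.

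Let $X_{t,e}=1$ if $e$ has been withdrawn before round $t$. Otherwise let it be the mass that $\pi^1_t$ puts on $e$ when its group is shown.

On $Y_e$, if $e$ is not withdrawn, it beats the base by $\Delta$, and the base beats every other response by $\Delta$. The payoffs of $e$ and of the base against $\pi_t^1$ then average to $\Delta(\frac12-X_{t,e})$. Regularization lowers the gap by at most $\log K/\eta=\Delta/10$. So on $Y_e$, withdrawn or not, the gap is at least $\Delta(0.4-X_{t,e})$.

Conditioning on the other matchings and applying Corollary 3.2 as above gives $\mathbb E[X_{t,e}\mid Y_e]\le\mathbb EX_{t,e}+\frac1{10}+\frac1{20}$. For $t\le mN/40$, at most $m/40$ edges have been withdrawn. The average of $X_{t,e}$ over the grouped edges is then at most $\frac1{K-1}+\frac1{20}\le0.15$.

Each of these rounds therefore costs at least $0.1\,\Delta(K-1)\mathbb P(Y_e)$ in expectation. Since $mN/40\le T$, the total is $\gtrsim_\varepsilon Krs^h/\Delta$. This exceeds the claimed bound for large $d$. ∎

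## 5 A Matching Upper Bound via Self-Play: $\tilde O((\eta\beta Kd^3rT)^{1/3})$

We return to a general link and regularizer.

**Theorem 5.1.** *There is a learner with $\pi_t^1=\pi_t^2$ such that, for all features and all adaptive prompts,*
$$\mathrm{ABR}(T)=\tilde O\big((\eta\beta Kd^3rT)^{1/3}\big).$$

The proof combines a dual gap bound with a regression guarantee.

### 5.1 A Dual Gap Bound with Bonuses

Let $\mathrm{BR}(u)=\arg\max_\pi\{\langle\pi,u\rangle-\psi(\pi)/\eta\}$. By strong convexity, this map is single-valued and continuous. For $b=0$, the next lemma is a form of the quadratic bound of Lee et al.

**Lemma 5.2.** *Let $\pi=\mathrm{BR}(\hat u+b)$ with $b\ge0$, and put $\delta=A_x\pi-\hat u$. Then*
$$\mathrm{DGap}(\pi\mid x)\le2\langle\pi,b\rangle+\frac{\eta\beta}2\max_a(|\delta_a|-b_a)_+^2 .$$

*Proof.* Skew-symmetry gives $\langle\pi,A_x\pi\rangle=0$. With the optimality of $\pi$ and strong convexity, this yields
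$$\mathrm{DGap}(\pi\mid x)\le\max_{\pi'}\Big\{\langle\pi'-\pi,\delta-b\rangle-\frac{\|\pi'-\pi\|_1^2}{2\eta\beta}\Big\}.$$
Write $\delta=\delta'+\delta''$, where $\delta'_a$ is $\delta_a$ clipped to $[-b_a,b_a]$. Then $\langle\pi'-\pi,\delta'-b\rangle\le2\langle\pi,b\rangle$ and $\langle\pi'-\pi,\delta''\rangle\le\|\pi'-\pi\|_1\|\delta''\|_\infty$. Maximize over $\|\pi'-\pi\|_1$. ∎

### 5.2 A Fourth-Moment Bound for Online Regression

Represent an ordered pair of responses by $v=\mathrm{vec}(\phi\phi'^\top)$. Put $\theta_\star=\mathrm{vec}(\Theta_\star)$ and $p^*(v)=\mu(\langle\theta_\star,v\rangle)$. With $v_t$ the pair played in round $t$, let
$$\Sigma_t=I_{d^2}+\sum_{j<t}v_jv_j^\top,\qquad w_t(v)^2=v^\top\Sigma_t^{-1}v+1/T .$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_{t\le T}w_t(v_t)^2\le W:=2d^2\log(1+T)+1.\tag{2}$$

**Theorem 5.3.** *There are $H=O(dr\log(2T+L_\mu ST))$, $\Gamma=\tilde O(dr)$ and forecasts $\tilde p_t(v)\in[0,1]$, computed from the first $t-1$ rounds, with the following property. Let $\mathcal E_t(v)=|\tilde p_t(v)-p^*(v)|$. For adaptively chosen $v_t$, with probability at least $1-T^{-2}$,*
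$$\sum_{t\le T}\mathcal E_t(v_t)^2\le H\qquad\text{and}\qquad\sum_{t\le T}\frac{\mathcal E_t(v_t)^4}{w_t(v_t)^2}\le\Gamma .$$

The first inequality is standard. The second says that errors exceeding $R$ times the elliptical width have total square at most $\Gamma/R^2$. We obtain both by aggregating experts that announce intervals.

**Lemma 5.4.** *Let $\nu$ be a prior on experts $i$. Each announces a nonempty closed interval $C_t^i(v)\subset[0,1]$ determined by the past. There are forecasts $\hat p_t(v)\in[0,1]$ such that, with probability at least $1-T^{-2}$, the errors $g_t=p^*(v_t)-\hat p_t(v_t)$ satisfy*
$$\sum_t(|g_t|-\tau_t)_+^2\le2\,\mathrm{KL}(Q\|\nu)+2\log T+4\sum_tQ\{i:p^*(v_t)\notin C_t^i(v_t)\}.$$
*This holds simultaneously for all distributions $Q$ and all numbers $\tau_t$ that bound the length of $C^i_t(v_t)$ for $Q$-almost every $i$.*

*Proof.* We use defensive forecasting (Vovk et al., 2005; Chernov et al., 2010). For a candidate forecast $p$, let $u^i(p)$ be the projection of $p$ onto $C_t^i(v)$, minus $p$. Each expert starts with weight one. Upon outcome $y$, its weight is multiplied by $\exp\big(2u^i(p)(y-p)-u^i(p)^2/2\big)$.

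Let $Z$ be the current $\nu$-average weight, and let $F_y(p)$ be the average after this update. Hoeffding's lemma gives $pF_1(p)+(1-p)F_0(p)\le Z$. The closed sets $\{F_0\le Z\}\ni0$ and $\{F_1\le Z\}\ni1$ thus cover $[0,1]$, so they intersect. Let $\hat p_t(v)$ be their smallest common point. Writing $u_t^i$ for the realized values, we always have
$$\int\exp\sum_t\Big(2u_t^i\big(y_t-\hat p_t(v_t)\big)-\tfrac12(u_t^i)^2\Big)d\nu\le1 .$$
By Hoeffding's lemma and Markov's inequality, with probability at least $1-T^{-2}$,
$$\int\exp\sum_t\Big(-2u_t^i\big(y_t-p^*(v_t)\big)-\tfrac12(u_t^i)^2\Big)d\nu\le T^2 .$$

By Cauchy–Schwarz, $\int\exp\big(\frac12\sum_t(2u_t^ig_t-(u_t^i)^2)\big)d\nu\le T$. The Donsker–Varadhan inequality then gives, for every $Q$,
$$\mathbb E_{i\sim Q}\sum_t\big(2u_t^ig_t-(u_t^i)^2\big)\le2\,\mathrm{KL}(Q\|\nu)+2\log T .$$

If $p^*(v_t)\in C_t^i(v_t)$, then $u_t^i$ lies between $0$ and $g_t$, and $|u_t^i|\ge|g_t|-\tau_t$. The summand is then at least $(|g_t|-\tau_t)_+^2$. Otherwise it is at least $-3\ge(|g_t|-\tau_t)_+^2-4$. ∎

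**Proof of Theorem 5.3.** Let $\bar\mu$ be $\mu$ composed with projection onto $I$. We use two families of experts, each of prior mass $1/2$, and work on the event of Lemma 5.4.

***1. Net Experts.*** Every admissible matrix factors as $XY^\top$ with $X,Y\in\mathbb R^{d\times2r}$ of Frobenius norm at most $\sqrt S$. Covering these two balls gives a $1/(L_\mu T)$-net $\mathcal N$ of size at most $(1+4L_\mu ST)^{4dr}$.

Each $\vartheta\in\mathcal N$ has equal prior mass and announces the image under $\bar\mu$ of $[\langle\vartheta,v\rangle\pm1/(L_\mu T)]$. The interval of the nearest net point always contains $p^*(v)$ and has length at most $2/T$. Since $g^2\le(|g|-2/T)_+^2+4/T$ for $|g|\le1$,
$$\sum_tg_t^2\le H:=2\log(2|\mathcal N|)+2\log T+4.\tag{3}$$

***2. Perturbed Ridge Experts.*** Let $z_t\in I$ be the logit of $\hat p_t(v_t)$ after projection onto $\mu(I)$. Put $\epsilon_t=\langle\theta_\star,v_t\rangle-z_t$. By (3), $\|\epsilon\|_2^2\le H/\kappa^2$.

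Set $J=\lceil\log_2(\sqrt H/\kappa)\rceil$ and $\ell=S+\sqrt{2\log(2T)}$. An expert in the second family is a pair $(R,\xi)$. Under the prior, $R$ is uniform on $\{1,2,4,\dots,2^J\}$ and $\xi\sim N(0,I_T)$. The expert regresses on perturbed versions of the *past forecasts*:
$$f_t^{R,\xi}(v)=\sum_{j<t}\alpha_j(z_j+R\xi_j),\qquad\alpha_j=v^\top\Sigma_t^{-1}v_j .$$
It announces the image under $\bar\mu$ of $[f_t^{R,\xi}(v)\pm R\ell w_t(v)]$. By the definition of $\Sigma_t$,
$$f_t^{R,\xi}(v)-\langle\theta_\star,v\rangle=\sum_{j<t}\alpha_j(R\xi_j-\epsilon_j)-v^\top\Sigma_t^{-1}\theta_\star.\tag{4}$$
Here $\sum_j\alpha_j^2\le w_t(v)^2$ and $|v^\top\Sigma_t^{-1}\theta_\star|\le Sw_t(v)$.

Fix the realized trajectory and a scale $R$. Let $Q$ be the law of $(R,\xi)$ with $\xi\sim N(\epsilon/R,I_T)$. Lemma 5.4 permits this choice in hindsight, and
$$\mathrm{KL}(Q\|\nu)\le\frac H{2\kappa^2R^2}+\log(2J+2).$$
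Under $Q$, the sum in (4) is a centered Gaussian with variance at most $R^2w_t(v)^2$. Each interval therefore misses $p^*(v_t)$ with $Q$-probability at most $1/T$.

Put $\sigma_t=4L_\mu\ell w_t(v_t)$ and $\Lambda=2\log(2J+2)+2\log T+4$. The intervals have length at most $R\sigma_t/2$, so
$$\sum_t\big(|g_t|-R\sigma_t/2\big)_+^2\le\frac H{\kappa^2R^2}+\Lambda.\tag{5}$$

***3. Summing over Scales.*** By (4) and Cauchy–Schwarz, the interval of the expert $(2^J,0)$ always contains $p^*(v)$. Define $\tilde p_t(v)$ as the projection of $\hat p_t(v)$ onto this interval. Abbreviating $\mathcal E_t=\mathcal E_t(v_t)$ and $w_t=w_t(v_t)$, we get $\mathcal E_t\le\min\{|g_t|,2^J\sigma_t\}$. The first claim follows from (3).

Rounds with $\mathcal E_t\le\sigma_t$ contribute at most $16L_\mu^2\ell^2H$ to $\sum_t\mathcal E_t^4/w_t^2$. In rounds with $R\sigma_t<\mathcal E_t\le2R\sigma_t$, we have $\mathcal E_t\le2(|g_t|-R\sigma_t/2)_+$. By (5), these rounds contribute at most $256L_\mu^2\ell^2(H/\kappa^2+R^2\Lambda)$.

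Sum over $R$ and use $4^J\le4H/\kappa^2$. The second claim holds with $\Gamma=1500(L_\mu\ell/\kappa)^2H(J+\Lambda)$. ∎

### 5.3 Proof of Theorem 5.1

**The Algorithm.** On seeing $x_t$, let $v_{aa'}$ represent the pair $(a,a')$. For a parameter $\gamma>0$ and a distribution $\pi$, define
$$\hat u_a(\pi)=\sum_{a'}\pi_{a'}\big(\tilde p_t(v_{aa'})-\tfrac12\big),\qquad\bar w_a^2=\sum_{a'}\pi_{a'}w_t(v_{aa'})^2,\qquad b_a(\pi)=\min\Big\{1,\frac{\gamma\bar w_a}{\sqrt{\pi_a}}\Big\}.$$
Since $\bar w_a^2\ge1/T$, the bonus is continuous on the simplex, with value one at $\pi_a=0$. By Brouwer's theorem, some $\pi$ satisfies $\pi=\mathrm{BR}(\hat u(\pi)+b(\pi))$. Both players use it.

**The Analysis.** Let $\mathbb E_t$ average over $v_t=v_{aa'}$ with $a,a'\sim\pi$. By Cauchy–Schwarz,
$$\langle\pi,b\rangle\le\gamma\sum_a\sqrt{\pi_a}\,\bar w_a\le\gamma\sqrt{K\,\mathbb E_tw_t^2}.$$

In Lemma 5.2, $|\delta_a|\le\sum_{a'}\pi_{a'}\mathcal E_t(v_{aa'})\le1$. Two further uses of Cauchy–Schwarz give
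$$\delta_a^4\le\Big(\sum_{a'}\pi_{a'}\mathcal E_t(v_{aa'})^2\Big)^2\le\bar w_a^2\sum_{a'}\pi_{a'}\frac{\mathcal E_t(v_{aa'})^4}{w_t(v_{aa'})^2}.$$
If $|\delta_a|>b_a$, then $b_a<1$, so $b_a^2=\gamma^2\bar w_a^2/\pi_a$. In that case $\delta_a^2\le\delta_a^4/b_a^2\le\gamma^{-2}\mathbb E_t[\mathcal E_t^4/w_t^2]$. Hence
$$\mathrm{DGap}(\pi\mid x_t)\le2\gamma\sqrt{K\,\mathbb E_tw_t^2}+\frac{\eta\beta}{2\gamma^2}\,\mathbb E_t\frac{\mathcal E_t^4}{w_t^2}.$$

We always have $\mathcal E_t^4/w_t^2\le T$, so Theorem 5.3 gives $\mathbb E\sum_t\mathcal E_t^4/w_t^2\le\Gamma+1$. Sum over rounds and players, and use (2):
$$\mathrm{ABR}(T)\le4\gamma\sqrt{KTW}+\frac{\eta\beta(\Gamma+1)}{\gamma^2}.$$
The choice $\gamma^3=\eta\beta(\Gamma+1)/\sqrt{KTW}$ yields $5\big(\eta\beta K(\Gamma+1)WT\big)^{1/3}$. ∎

### 5.4 Discussions

**Where Logarithmic Regret Survives.** Run the algorithm with $b=0$. Lemma 5.2 bounds the gap by $\frac{\eta\beta}2\max_a\sum_{a'}\pi_{a'}\mathcal E_t(v_{aa'})^2$. This has two consequences.

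First, let the second player be uniform, and pass each pair to the forecaster in reversed order with outcome $1-y_t$. Then $\mathrm{MBR}(T)\le\frac12\eta\beta K(H+1)$. The instances of Theorem 4.1 thus have logarithmic max-regret, and Theorem 4.3 is tight up to $d^\varepsilon$ and logarithms.

Second, suppose every best response to a payoff in $[-\frac12,\frac12]^K$ gives each response probability at least $p_0$. Then self-play has $\mathrm{ABR}(T)\le\eta\beta(H+1)/p_0$. For KL from the uniform policy, $p_0=\exp(-\eta)/K$. So at any fixed $\eta\ge160$, KL permits logarithmic average regret while $\chi^2$ forces $T^{1/3}$. For two-response $\chi^2$ with $\eta\le2$, we have $p_0\ge1/4$, so Theorem 4.1 needs some lower bound on $\eta$.

**Relations to Prior Works.** Wang et al. (2026) remove the eluder dimension from the KL max-regret bound of Wu et al. (2025), keeping a factor exponential in $\eta$. Their second response comes from the reference policy and is not charged. Nan et al. (2026) study exploration in KL-regularized Nash learning, and Ji et al. (2026) prove logarithmic lower bounds for KL-regularized multi-armed bandits. Wu et al. (2026) give logarithmic bounds for $f$-divergence regularization in the reward-based model.

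The role of the simplex boundary was already visible in Berthet and Perchet (2017) and Fontaine et al. (2019), whose fast rates for regularized bandits depend on the distance of the optimum from it. We know of no earlier determination of the average regret under the GBPM.

Our algorithm follows the reductions to online regression of Foster and Rakhlin (2020) and Saha and Krishnamurthy (2022). These allow adversarial contexts and give $\sqrt T$ rates for unregularized problems. Optimistic equilibria appear in O'Donoghue et al. (2021).

The shifted Gaussian in Theorem 5.3 is the device of PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002), and the experts resemble perturbed-history estimators (Kveton et al., 2019). Induced matchings are an established tool for streaming lower bounds (Goel et al., 2012). To our knowledge, the overlap bound of Theorem 3.1 and the fourth-moment bound of Theorem 5.3 are new.

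## 6 Conclusion

Strong convexity suffices for logarithmic regret when one player explores for free. When both players pay, it guarantees $T^{1/3}$ and no better. For a fixed number of responses, the $C_{\min}^{-2}\sqrt{\eta rT}$ bound of Explore-Then-Commit improves to $d(\eta rT)^{1/3}$ without coverage. Under adaptive prompts, none of these exponents can be lowered.

Three questions remain open: the gap of $(d/r)^{1/3}$ under i.i.d. prompts, the optimal dependence of the average regret on $K$, and whether the rate can be attained efficiently. Our forecaster uses an exponentially large net.
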